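\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath,tikz}
\usepackage{enumerate}
\newcommand{\Run}{\textsc{Run}}

\begin{document}

\mainmatter

\title{Tight Bounds on Number of Steals\\ with Stalling Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds on Number of Steals with Stalling Joins}
\institute{}
\maketitle

\begin{abstract}
Leiserson, Schardl, and Suksompong proved that work stealing with $n+1$ processors makes at most $\sum_{i=1}^n(k-1)^i\binom{h}{i}$ steals on a complete $k$-ary tree of height $h$, and asked how such bounds extend to directed acyclic graphs. We show that the answer depends on how joins are handled. If the last processor to reach a join continues past it, their bound survives. If joins stall, so that a waiting processor runs stolen tasks on its own stack, then the maximum over fork-join programs with at most $k$ branches per fork and $h$ forks per path is exactly
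\[
\sum_{i=1}^{h}(k-1)^{i-\lfloor (i-1)/n\rfloor}\binom{h-\lfloor i/n\rfloor}{h-i}.
\]
This is exponential in $h$ as soon as there are three processors. Uniformly random victims and equal processor speeds do not prevent the blowup. For every number $P\geq3$ of processors, we construct programs of arbitrarily large work $T_1$ and span $O(\log^2T_1)$ on which randomized work stealing with stalling joins makes $\Omega(T_1)$ steals in expectation.
\end{abstract}

\section{Introduction}

A work-stealing scheduler must decide which processor continues after a join, and two rules are in common use \cite{Robison14}. With \textit{greedy joins}, the processor that arrives last carries on. With \textit{stalling joins}, the processor that executed the fork carries on; if it arrives early, it steals other work and runs that work on top of its own call stack. Stalling joins are convenient in a library, because no call frame ever changes threads. Their known drawback is the \textit{buried join} \cite{Faxen10}: a join may become ready while the only processor allowed to execute it is busy with a stolen task.

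The classical theory concerns greedy joins. For a computation with work $T_1$ and span $T_\infty$, randomized work stealing on $P$ processors makes $O(PT_\infty)$ steals and takes time $T_1/P+O(T_\infty)$ in expectation \cite{AroraBlPl98,BlumofeLe99,TchiboukdjianGaTr13}. Leiserson, Schardl, and Suksompong \cite{LeisersonScSu16} studied the worst case, in which an adversary chooses the victims and the timing. They found the maximum number of steals for every rooted tree. For a complete $k$-ary tree of height $h$, with one starting processor and $n$ others, it is $\sum_{i=1}^n(k-1)^i\binom hi$, a polynomial in $h$ of degree $n$. They left open how these bounds extend to directed acyclic graphs (DAGs).

The closest lower bound that we know of is due to Sukha \cite{Sukha09}. He constructed a computation that is asymptotically serialized if a waiting processor may steal only tasks that are deeper than the one at which it waits. That slowdown comes from the restriction, which keeps idle processors away from available tasks. We share his plan of repeating a serializing gadget while keeping the span small, but our lower bounds concern the scheduler in which no steal is forbidden.

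This paper determines the worst-case number of steals with stalling joins. Over all $k$-ary fork-join programs of height at most $h$ and all executions on $n+1$ processors, the maximum is
\[
\sum_{i=1}^{h}(k-1)^{i-\lfloor (i-1)/n\rfloor}\binom{h-\lfloor i/n\rfloor}{h-i}.
\]
For binary forks and three processors, this is $F_{h+3}-2$, where $F_j$ is the $j$th Fibonacci number. At height $30$, for example, the maximum rises from $465$ for trees to $3{,}524{,}576$. By contrast, the tree bound extends to arbitrary DAGs when joins are greedy.

We then remove the adversary. Suppose that $P\geq3$ processors run in lockstep, choose victims uniformly at random, and use stalling joins. We construct programs on which the expected number of steals is $P\cdot2^{\Omega(T_\infty/\log P)}$, and programs of span $O(\log^2T_1)$ on which it is $\Omega(T_1)$. For fixed $P$ and $\varepsilon>0$, we also obtain programs of span $O(\log T_1\log\log T_1)$ whose expected running time is at least $(1-\varepsilon)T_1$. To our knowledge, it was not previously known that buried joins can make the number of steals superpolynomial in the span.

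Section \ref{sec:setting} describes the programs and the scheduler, and Section \ref{sec:notation} fixes notation. Section \ref{sec:exact} proves the exact formula. Section \ref{sec:greedy} gives two schedulers for which the tree bound remains valid. Section \ref{sec:random} treats random victims, and Section \ref{sec:conclusion} closes with open questions.

\section{Setting}
\label{sec:setting}

In this section we add series composition and joins to the model of \cite{LeisersonScSu16}, and we record the properties of the scheduler on which our proofs rely.

A \textit{program} is a DAG of one of the following three forms.
\begin{enumerate}
\item A single node, written $\bullet$.
\item A series composition $G';G''$ of two programs, in which an edge leads from the last node of $G'$ to the first node of $G''$.
\item A \textit{block} $[G_1,\ldots,G_m]$ with $m\geq2$, in which a new \textit{fork} node precedes the programs $G_1,\ldots,G_m$ and a new \textit{join} node follows them.
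\end{enumerate}
The programs $G_1,\ldots,G_m$ are the \textit{branches} of the block, and $G_2,\ldots,G_m$ are its \textit{tasks}. The programs that occur in the construction of a program are its \textit{subprograms}. A task, or a steal of that task, is \textit{inside} a subprogram $G$ if the block of the task is contained in $G$.

Each processor has a call stack and a deque of tasks. A \textit{steal} removes the oldest task from the deque of another processor. The procedure $\Run(G)$ works as follows.
\begin{enumerate}
\item If $G=\bullet$, execute the node.
\item If $G=G';G''$, call $\Run(G')$ and then $\Run(G'')$.
\item If $G=[G_1,\ldots,G_m]$:
\begin{enumerate}[(a)]
\item Execute the fork, push $G_m,\ldots,G_2$ in this order, and call $\Run(G_1)$.
\item For $i=2,\ldots,m$, if $G_i$ has not been stolen, remove it from the deque and call $\Run(G_i)$.
\item While a stolen branch of $G$ is unfinished, try to steal. On obtaining a task $H$, call $\Run(H)$.
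\item Execute the join.
\end{enumerate}
\end{enumerate}
One processor calls $\Run$ on the whole program. A processor with an empty stack tries to steal, and calls $\Run$ on what it obtains. The processor that calls $\Run(G)$ is the \textit{owner} of $G$, and in step 3(c) it \textit{waits at} $G$.

An \textit{execution} is a sequence of node executions and steals, and all other bookkeeping is instantaneous. Thus at any moment a processor either has an \textit{assigned node}, which it will execute next, or is a \textit{thief}. A subprogram is \textit{started} when its first node is assigned and \textit{finished} when its last node is executed. Until Section \ref{sec:random}, the order of events and the choice of victims are arbitrary. The trees of \cite{LeisersonScSu16} correspond to programs without series composition.

Figure \ref{fig:buried} shows what series composition changes. Let three processors run $[\,[A,C],\ [\bullet,\bullet];H\,]$, where $A$, $C$, and $H$ are large. Processor $p_2$ executes the outer fork, and $p_1$ steals $[\bullet,\bullet];H$ and executes its fork. Next $p_0$ steals one of the two single nodes, while $p_1$ executes the other and becomes a thief. Then $p_2$ executes the fork of $[A,C]$, and $p_1$ steals $C$. Finally $p_0$ executes its node. Three large pieces are now outstanding, yet $p_0$ is free to steal again. In the model of \cite{LeisersonScSu16}, each piece would occupy a processor.

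\begin{figure}
\centering
\begin{tikzpicture}[box/.style={draw,minimum width=3.3cm,minimum height=0.65cm}]
\node[box] at (0,0) {$\Run(A)$};
\node[box,fill=gray!20] at (4,0) {ready join, then $H$};
\node[box] at (4,0.65) {$\Run(C)$};
\node at (7.3,0) {(thief)};
\node at (0,-0.7) {$p_2$};
\node at (4,-0.7) {$p_1$};
\node at (7.3,-0.7) {$p_0$};
\end{tikzpicture}
\caption{A buried join holds $H$ back without occupying a processor}
\label{fig:buried}
\end{figure}

Because steals take the oldest task, the deque of a thief is always empty. We also use two further facts.
\begin{description}
\item[(F1)] From the start of $G$ until just after the first steal inside $G$, or until $G$ finishes if there is no such steal, the owner of $G$ has an assigned node in $G$.
\item[(F2)] While a task of a block is in the deque, there has been no steal inside any branch of this block that its owner has started, and the owner has an assigned node in one of these branches.
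\end{description}
Fact (F1) holds because a processor waits only at a block from which a task has been stolen. For (F2), the first steal inside such a branch would have to pass over an older task in the same deque; the rest follows from (F1).

Call a subprogram \textit{isolated} at a given moment if its first node is the only assigned node and all deques are empty.

\begin{lemma}
\label{lem:isolated}
Once $G$ is isolated, no node outside $G$ is assigned until $G$ is finished. During this period the scheduler therefore behaves as if $G$ were the whole program. Just before the last node of $G$ is executed, the processors other than its owner have the same stacks as when $G$ was isolated.
\end{lemma}

\begin{proof}
Suppose that a node outside $G$ is assigned while $G$ is unfinished, and consider the first such node. It is not assigned by a steal, since only tasks inside $G$ have been pushed. It is not assigned to the owner of $G$, which has not returned from $\Run(G)$. Hence it is the join of a block at which another processor was already waiting for some stolen branch. That branch either contains $G$ or is disjoint from $G$. In neither case can it have finished, a contradiction. The last claim holds because all tasks inside $G$ finish before the last node of $G$ is executed. \qed
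\end{proof}

\section{Notation}
\label{sec:notation}

This section names the quantities that we compare.

\subsection*{Programs}

A program is \textit{$k$-ary} if each block has at most $k$ branches, and \textit{binary} if $k=2$. Its \textit{height} is the largest number of forks on a path. Its \textit{work} $T_1$ is the number of nodes, and its \textit{span} $T_\infty$ is the largest number of nodes on a path. We write $S_t$ for the series composition of $t$ single nodes, and $K$ for the block $[\bullet,\ldots,\bullet]$ with $k$ branches.

\subsection*{Numbers of Steals}

Fix $k\geq2$ and $n\geq1$. Let $\Psi(h,n)$ be the largest number of steals in an execution of a $k$-ary program of height at most $h$ on $n+1$ processors. The corresponding quantity for complete trees \cite{LeisersonScSu16} is
\[
\Phi(h,n)=\sum_{i=1}^n(k-1)^i\binom hi .
\]
By Pascal's identity, for $h,r\geq1$ we have
\begin{equation}
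\label{eq:phi}
\Phi(h,r)=k-1+\Phi(h-1,r)+(k-1)\Phi(h-1,r-1).
\end{equation}

\section{Stalling Joins and Arbitrary Victims}
\label{sec:exact}

In this section, we compute $\Psi(h,n)$. We first construct programs in which every task can be stolen. We then show that no program yields more steals, and finally we solve the resulting recurrence.

\subsection*{Construction}

How can an adversary exploit Figure \ref{fig:buried}? The optimal strategy for trees keeps one subtree on hold and works on the others with one processor fewer. It runs out of processors after doing so $n$ times. With stalling joins, the adversary can use the last two processors to bury a piece of work, at the price of one level of height. Later it can return to that piece with all processors available.

\begin{definition}
For $1\leq r\leq n$, let $E(0,r)=\bullet$. For $h\geq1$, let
\begin{align*}
E(h,1)&=K\,;E(h-1,n),\\
E(h,r)&=[\,E(h-1,r),\ \underbrace{E(h-1,r-1),\ldots,E(h-1,r-1)}_{k-1}\,]\qquad(2\leq r\leq n).
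\end{align*}
Let $U(h,r)$ be the number of tasks inside $E(h,r)$, and put $U(h,0)=0$.
\end{definition}

The program $E(h,r)$ is $k$-ary, has height $h$, and has span at most $3h+1$. We have $U(0,r)=0$ and, for $h\geq1$,
\begin{align}
U(h,1)&=k-1+U(h-1,n),\label{eq:u1}\\
U(h,r)&=k-1+U(h-1,r)+(k-1)U(h-1,r-1)\qquad(2\leq r\leq n).\label{eq:ur}
\end{align}
This differs from (\ref{eq:phi}) only at $r=1$, where the second argument returns to $n$.

\begin{lemma}
\label{lem:lower}
The program $E(h,n)$ has an execution on $n+1$ processors in which every task is stolen.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=0$ being trivial. Name the processors $p_0,\ldots,p_n$ so that $p_n$ starts. Unfold $E(h,n)$ by the rule for $r\geq2$ until only single nodes and copies of $E(g,1)=K;E(g-1,n)$ with $1\leq g\leq h$ remain. Call the two parts of such a copy a \textit{head} and a \textit{tail}.

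In a first phase we steal all tasks outside the tails, by \textit{sweeping} $E(h,n)$. A copy of $E(g,r)$ whose first node is assigned to $p_r$ is swept as follows.
\begin{enumerate}
\item If $g=0$, then $p_r$ executes the node.
\item If $g\geq1$ and $r=1$, then $p_0$ first executes its assigned node, if it has one. Next $p_1$ executes the fork of the head. Then $p_0$ steals the $k-1$ tasks in turn and executes all but the last, which remains assigned to it. Finally $p_1$ executes the first branch of the head.
\item If $g\geq1$ and $r\geq2$, then $p_r$ executes the fork. Each of the $k-1$ tasks in turn is stolen by $p_{r-1}$ and swept. Finally the first branch is swept.
\end{enumerate}
In addition, $p_2,\ldots,p_n$ execute joins outside the tails as soon as these are assigned to them.

We must check that $p_i$ is a thief whenever it is asked to steal. This is clear for $p_0$. For $i\geq1$, all tasks that $p_i$ stole earlier have been swept. If $i\geq2$, the only nodes left for $p_i$ to execute in these tasks are joins, so $p_i$ is a thief. If $i=1$, either no head has been started and the stack of $p_1$ is empty, or $p_1$ waits at the most recent head, one branch of which is held by $p_0$. So $p_1$ is a thief as well. Moreover, $p_0$ releases that branch only after $p_1$ has started another head. Hence the join of a head is never assigned during this phase, and the calls for all heads end up nested on the stack of $p_1$.

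In the second phase, $p_0$ executes its assigned node, if any. All branches of all heads are now finished. Processor $p_1$ executes the join of the head that is topmost on its stack, and the corresponding tail $E(g-1,n)$ becomes isolated. By Lemma \ref{lem:isolated} and the induction hypothesis, we can finish this tail so that all tasks inside it are stolen. Then $p_2,\ldots,p_n$ execute the joins assigned to them, $p_1$ executes the join of the next head, and the next tail is isolated. We continue until no tail remains. \qed
\end{proof}

\subsection*{Recurrence}

Lemma \ref{lem:lower} gives $\Psi(h,n)\geq U(h,n)$. For the reverse inequality we adapt the Horton--Strahler number, which measures the registers needed to evaluate an expression tree \cite{Ershov58}. In a series composition, our version sees only the first part that suffers a steal, because a later part can be postponed without occupying a processor.

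Fix an execution on $n+1$ processors, and let $s(G)$ be the number of steals inside a subprogram $G$. The stolen branches of a block $[G_1,\ldots,G_m]$ are $G_{j+1},\ldots,G_m$ for some $1\leq j\leq m$. Call $G_j,\ldots,G_m$ the \textit{essential} branches. By (F2), $s(G_i)=0$ for $i<j$.

\begin{definition}
The rank $\rho$ of a single node is $0$. The rank of $G';G''$ is $\rho(G')$ if this is positive, and $\rho(G'')$ otherwise. The rank of a block is the largest rank of an essential branch, increased by $1$ if at least two essential branches attain it.
\end{definition}

By induction, $\rho(G)=0$ if and only if $s(G)=0$.

\begin{lemma}
\label{lem:rank}
Every subprogram has rank at most $n$.
\end{lemma}

\begin{proof}
We show by induction that if $\rho(G)\geq1$, then some steal inside $G$, its \textit{witness}, has the following properties.
\begin{enumerate}[(a)]
\item Just after the witness, at least $\rho(G)+1$ nodes of $G$ are assigned.
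\item From the start of $G$ until just after the witness, some node of $G$ is always assigned.
\end{enumerate}
The lemma follows from (a).

Let $G=G';G''$. If $\rho(G')\geq1$, take the witness of $G'$. Otherwise take the witness of $G''$; then (F1) gives (b) while $G'$ runs.

Now let $G$ be a block, and let $q$ be the largest rank of an essential branch. If $q=0$, then $\rho(G)=1$, and by (F1) the first steal inside $G$ is a witness. If $q\geq1$, let $H$ be the essential branch of rank $q$ whose witness comes first, and take this witness for $G$. Before $H$ is started, either the fork of $G$ is assigned, or $H$ is in the deque and (F2) applies. Together with (b) for $H$, this gives (b) for $G$.

Just after the witness, at least $q+1$ nodes of $H$ are assigned. This proves (a) unless a second essential branch $H'$ has rank $q$. In that case we need one more assigned node. If $H'$ has been started, property (b) for $H'$ provides it, since the witness of $H'$ comes later. Otherwise $H'$ is in the deque. Then (F2) provides an assigned node in a branch inside which there has been no steal, and this branch is not $H$. \qed
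\end{proof}

We also need some inequalities for $U$.

\begin{lemma}
\label{lem:ineq}
The function $U$ is nondecreasing in both arguments. For $a\geq1$, $b\geq0$, and $1\leq r\leq n$, we have
\begin{align}
k-1+U(a-1,r)+(k-1)U(a-1,r-1)&\leq U(a,r),\label{eq:par}\\
U(a,r)+U(b,n)&\leq U(a+b,r).\label{eq:ser}
\end{align}
\end{lemma}

\begin{proof}
Monotonicity in $h$ follows by induction from (\ref{eq:u1}) and (\ref{eq:ur}). We prove $U(h,r-1)\leq U(h,r)$ by induction on $h$. It holds for $h\leq1$, since $U(1,r)=k-1$ for all $r\geq1$. For $h\geq2$, it is trivial if $r=1$ and follows term by term from (\ref{eq:ur}) if $r\geq3$. If $r=2$, the induction hypothesis gives
\begin{align*}
U(h-1,n)&\leq k-1+k\,U(h-2,n)\leq k\,U(h-1,1)\\
&\leq U(h-1,2)+(k-1)U(h-1,1),
\end{align*}
and adding $k-1$ yields $U(h,1)\leq U(h,2)$.

Inequality (\ref{eq:par}) is an equality for $r\geq2$, and for $r=1$ it follows from $U(a-1,1)\leq U(a-1,n)$.

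We prove (\ref{eq:ser}) by induction on $a$. For $a=1$, the left side equals $U(b+1,1)$, which is at most $U(b+1,r)$. For $a\geq2$, expand $U(a,r)$ by its recurrence. By the induction hypothesis, $U(b,n)$ can be absorbed into the term $U(a-1,n)$ if $r=1$, and into the term $U(a-1,r)$ if $r\geq2$. In the latter case we also use $U(a-1,r-1)\leq U(a+b-1,r-1)$. The result is the recurrence for $U(a+b,r)$. \qed
\end{proof}

\begin{theorem}
\label{thm:recurrence}
For all $k\geq2$, $n\geq1$, and $h\geq0$, we have $\Psi(h,n)=U(h,n)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:lower}--\ref{lem:ineq}, it suffices to show that every $k$-ary subprogram $G$ of height $h$ and rank $r$ satisfies $s(G)\leq U(h,r)$. We use induction on the structure of $G$. If $r=0$, then $s(G)=0$, so assume that $r\geq1$.

Let $G=G';G''$, where the parts have heights $a$ and $b$, so that $h=a+b$. If $\rho(G')=0$, then $s(G)=s(G'')\leq U(b,r)\leq U(h,r)$. Otherwise $\rho(G')=r$ and $a\geq1$. Since $\rho(G'')\leq n$, inequality (\ref{eq:ser}) gives
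\[
s(G)\leq U(a,r)+U(b,n)\leq U(h,r).
\]

Let $G$ be a block. At most $k-1$ of its branches are stolen, and all other steals inside $G$ are inside essential branches. There are at most $k$ essential branches. Each has height at most $h-1$ and rank at most $r$, and at most one has rank $r$. By (\ref{eq:par}),
\[
s(G)\leq k-1+U(h-1,r)+(k-1)U(h-1,r-1)\leq U(h,r).
\]
This completes the induction. \qed
\end{proof}

\subsection*{Formula}

It remains to solve the recurrence and to find its rate of growth.

\begin{theorem}
\label{thm:formula}
For all $k\geq2$, $n\geq1$, and $h\geq0$, we have
\[
\Psi(h,n)=\sum_{i=1}^{h}(k-1)^{i-\lfloor (i-1)/n\rfloor}\binom{h-\lfloor i/n\rfloor}{h-i}.
\]
\end{theorem}

\begin{proof}
Consider the formal power series $v_r=(1-x)\sum_hU(h,r)x^h$ and $y=(k-1)x/(1-x)$. Equations (\ref{eq:u1}) and (\ref{eq:ur}) become $v_1=(k-1)x+xv_n$ and $v_r=y+yv_{r-1}$. Hence
\[
v_n=y+\cdots+y^{n-1}+(k-1)xy^{n-1}+xy^{n-1}v_n,
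\]
and therefore
\[
v_n=\sum_{j\geq0}(xy^{n-1})^j\left(y+\cdots+y^{n-1}+(k-1)xy^{n-1}\right).
\]
For each $i\geq1$, this sum has exactly one term of total degree $i$ in $x$ and $y$. With $a=\lfloor i/n\rfloor$, the term is $x^ay^{i-a}$, multiplied by $k-1$ if $n$ divides $i$. The coefficient of $x^h$ in $x^ay^{i-a}/(1-x)$ is $(k-1)^{i-a}\binom{h-a}{h-i}$ for $i\leq h$, and $0$ otherwise. Summing over $i$ gives the formula. \qed
\end{proof}

\begin{corollary}
\label{cor:growth}
Let $n\geq2$, and let $\lambda$ be the unique root in $(1,k)$ of
\[
\lambda(\lambda-1)^{n-1}=(k-1)^{n-1}.
\]
Then
\[
(k-1)\frac{\lambda^h-1}{\lambda-1}\leq\Psi(h,n)\leq\lambda(k-1)\frac{\lambda^h-1}{\lambda-1}.
\]
\end{corollary}

\begin{proof}
Write (\ref{eq:u1}) and (\ref{eq:ur}) as $u_h=(k-1)\mathbf{1}+Au_{h-1}$, where $u_h$ is the vector $(U(h,r))_{r=1}^n$ and $A$ is a nonnegative matrix. Then $u_h=(k-1)\sum_{t<h}A^t\mathbf{1}$. The vector with entries $c_r=((k-1)/(\lambda-1))^{r-1}$ satisfies $Ac=\lambda c$ and $1=c_1\leq\cdots\leq c_n=\lambda$. Thus $c/\lambda\leq\mathbf{1}\leq c$, and the last entry of $A^t\mathbf{1}$ lies between $\lambda^t$ and $\lambda^{t+1}$. \qed
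\end{proof}

With two processors, $\Psi(h,1)=(k-1)h=\Phi(h,1)$, so stalling joins add no steals to the worst case. With three processors and binary forks, the recurrence reads $\Psi(h,2)=\Psi(h-1,2)+\Psi(h-2,2)+2$ for $h\geq2$. Hence $\Psi(h,2)=F_{h+3}-2$, where $F_1=F_2=1$. For binary forks and three, four, and five processors, $\lambda$ is approximately $1.618$, $1.755$, and $1.819$.

\section{Greedy Joins and Leapfrogging}
\label{sec:greedy}

In this section, we show that the exponential growth is caused by buried joins, and not merely by passing from trees to DAGs. The argument is a short application of the enabling tree of Arora, Blumofe, and Plaxton \cite{AroraBlPl98}.

The scheduler with \textit{greedy joins} applies to any DAG with one source. After executing a node, a processor continues with one of the nodes that have thereby become ready and pushes the others. If there are none, it takes the youngest entry of its deque, or becomes a thief if the deque is empty.

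We also consider stalling joins with \textit{leapfrogging}, a restriction that goes back to Wagner and Calder \cite{WagnerCa93}. Here we mean that a processor waiting at a block may steal only tasks inside that block.

\begin{theorem}
\label{thm:greedy}
An execution on $n+1$ processors makes at most $\Phi(h,n)$ steals in each of the following cases.
\begin{enumerate}[(a)]
\item Joins are greedy, and the computation is a DAG with one source, out-degree at most $k$, and at most $h$ nodes of out-degree greater than $1$ on any path.
\item Joins stall, leapfrogging is used, and the computation is a $k$-ary program of height at most $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Make each node a child of the node whose execution made it ready. List first the child with which the processor continued, and then the pushed children from youngest to oldest. Turn this tree into a program: a leaf becomes $\bullet$, a node with one child becomes $\bullet;G$, and a node with several children becomes a block. The program is $k$-ary and has height at most $h$.

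The scheduler of Section \ref{sec:setting} reproduces the given execution on this program if the added joins are executed as soon as they are assigned. Indeed, a processor that finishes a leaf with an empty deque executes only joins before it becomes a thief. If its deque is nonempty, then by (F2) it reaches the youngest entry without waiting. No first part of a series composition contains a steal, so the proof of Theorem \ref{thm:recurrence} never needs (\ref{eq:ser}). That proof therefore applies with $\Phi$ in place of $U$ and (\ref{eq:phi}) in place of (\ref{eq:par}).

(b) Suppose that processor $p$ finishes a stolen branch of a block $B$. Then $p$ becomes a thief, because any block at which it resumes waiting has $B$ in an unfinished branch. If this was the last unfinished branch of $B$, then all tasks inside $B$ are finished, so the owner of $B$ is assigned the join at once. Both processors have empty deques, and exchanging their names gives the move of the greedy scheduler. All other moves of the two schedulers agree, so (a) applies. \qed
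\end{proof}

\section{Stalling Joins and Random Victims}
\label{sec:random}

In this section, we return to the scheduler of Section \ref{sec:setting} and show that it makes exponentially many steals even when nobody controls the timing or the victims. We construct a gadget that runs two parallel subprograms one after the other, each in isolation, and then we apply the gadget recursively.

There are $P\geq3$ processors, and time proceeds in steps. In the first half of a step, each thief picks one of the other $P-1$ processors independently and uniformly at random. Every nonempty deque that is picked gives its oldest task to one of the thieves that picked it, with ties broken in any way. In the second half, each node that was assigned at the beginning of the step is executed. We call this the \textit{randomized stalling scheduler}. Isolation now refers to the beginning of a step.

\subsection*{Construction}

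In Figure \ref{fig:buried}, it matters that $p_1$ is the processor that steals $C$. Among many random thieves, this is unlikely. We therefore put in front of $H$ a program $X$ that leaves an unfinished call on the stack of every thief. Whichever processor then steals $C$ buries a part of $X$, and so holds $H$ back.

Let $0<\delta<1$ and let $M\geq1$ be an integer. Let $\ell$ be the least even integer with $\ell\geq12\ln(P^2/\delta)$. Let $m=2^d$ be the largest power of two that is at most $(P-1)/2$, so that $m\geq P/4$. Define
\[
W_0=S_{6\ell},\qquad W_i=[\bullet,W_{i-1}],\qquad X_0=W_\ell,\qquad X_i=[X_{i-1},X_{i-1}],
\]
and put $X=X_d$. Thus $X$ is a complete binary tree of $m-1$ \textit{tree blocks} whose leaves are $m$ copies of $W_\ell$, which we call \textit{relays}. Finally, let $G_0=S_M$ and, for $j\geq1$,
\[
G_j=[\,X;G_{j-1},\ Y\,],\qquad\text{where}\quad Y=S_{3\ell};[S_\ell,Z]\quad\text{and}\quad Z=S_{9\ell};G_{j-1}.
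\]

\subsection*{One Level}

\begin{lemma}
\label{lem:gadget}
Condition on any history after which a copy of $G_j$, $j\geq1$, is isolated. With probability at least $1-\delta$, each of its two copies of $G_{j-1}$ is isolated when it starts. Moreover, the expected number of steals inside $G_j$ but not inside these two copies is at least $(1-\delta)m\ell/3$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:isolated}, we may treat $G_j$ as the whole program. Let its first fork be executed in step $1$.

\medskip
\noindent\textit{Supply of thieves.}
If the fork of $W_i$ is executed in step $t$, then the first node of $W_{i-1}$ is executed in step $t+2$, whether or not $W_{i-1}$ is stolen. No copy of $W_0$ finishes by step $6\ell$. Up to that step, therefore, no task inside $X$ finishes and no join of $X$ is assigned. At the beginning of each such step, a started relay has exactly one assigned node, and an assigned fork of a tree block has nothing started below it. So at most $m$ nodes of $X$ are assigned. At most one node of $Y$ is assigned as long as $Z$ has not been stolen.

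Hence in each step up to $6\ell$ before which $Z$ has not been stolen, there are at least $P-1-m\geq(P-1)/2$ thieves. Given the past, any particular nonempty deque then loses a task with probability at least
\begin{equation}
\label{eq:hit}
1-\left(1-\frac1{P-1}\right)^{(P-1)/2}\geq1-e^{-1/2}>\frac13 .
\end{equation}
This applies to all steps up to $3\ell$, since $Z$ is pushed later.

\medskip
\noindent\textit{Three likely events.}
Let $\mathcal E_1$ be the event that $Y$ and the tasks of all tree blocks are stolen by step $\ell$. Fix a relay, let $B_0=G_j$, and let $B_1,\ldots,B_d$ be the tree blocks that contain the relay, from the outermost inward. Suppose that the tasks of $B_0,\ldots,B_{i-1}$ have been stolen by step $t\leq\ell-2$. Then the fork of $B_i$ is executed by step $t+1$. In step $t+2$, the task of $B_i$ has either been stolen already or is the oldest in its deque. By (\ref{eq:hit}), each pair of steps thus advances along $B_0,\ldots,B_d$ with conditional probability at least $1/3$. If $N$ is binomial with parameters $\ell/2$ and $1/3$, then
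\[
\Pr[N\leq d]\leq2^d\,\mathbb E\left[2^{-N}\right]=m(5/6)^{\ell/2}\leq me^{-\ell/12}.
\]
A union bound over the relays shows that $\mathcal E_1$ fails with probability at most $m^2e^{-\ell/12}$.

On $\mathcal E_1$, every relay executes its first fork by step $\ell+1$. Consequently all forks of $X$ are executed before step $3\ell$, and all nodes of $X$ other than joins are executed by step $9\ell$.

Let $\mathcal E_2$ be the event that every processor other than the owner of $G_j$ steals a task by step $3\ell$. Fix such a processor $p$. It is a thief until its first steal. Let $a_t$ be the number of forks of relays executed in step $t-1$. These forks leave $a_t$ distinct nonempty deques for step $t$. If $p$ has not yet stolen, then it picks one of them, and is alone in picking it, with conditional probability at least
\[
\frac{a_t}{P-1}\left(1-\frac1{P-1}\right)^{P-2}\geq\frac{a_t}{eP}.
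\]
Since $(1-z)e^z\leq1$, the process
\[
\mathbf{1}[\,p\text{ has not stolen by step }t\,]\cdot\exp\Bigl(\sum_{u\leq t}\frac{a_u}{eP}\Bigr)
\]
is a supermartingale with initial value $1$. On $\mathcal E_1$ we have $\sum_{u\leq3\ell}a_u=m\ell$. By Markov's inequality, the probability that $\mathcal E_1$ holds and $p$ has not stolen by step $3\ell$ is at most $e^{-m\ell/(eP)}\leq e^{-\ell/12}$. Thus $\mathcal E_1$ holds and $\mathcal E_2$ fails with probability at most $(P-1)e^{-\ell/12}$.

Let $\mathcal E_3$ be the event that $Z$ is stolen by step $6\ell$. On $\mathcal E_1$, the task $Z$ is pushed by step $4\ell+1$. Unless stolen, it is then alone in its deque for $\ell$ steps. By (\ref{eq:hit}), $\mathcal E_1$ holds and $\mathcal E_3$ fails with probability at most $(2/3)^\ell\leq e^{-\ell/12}$.

All three events therefore hold except with probability at most
\[
(m^2+P)e^{-\ell/12}\leq P^2e^{-\ell/12}\leq\delta.
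\]
Also, by (\ref{eq:hit}), the expected number of steals in the first $3\ell$ steps is at least $\frac13\mathbb E[\sum_{u\leq3\ell}a_u]\geq(1-\delta)m\ell/3$. Neither copy of $G_{j-1}$ has started by then, which proves the claim about steals. From now on we assume $\mathcal E_1$, $\mathcal E_2$, and $\mathcal E_3$.

\medskip
\noindent\textit{The copy in $Z$.}
Let $q$ be the processor that steals $Z$. It is not the owner of $Y$. By $\mathcal E_2$, it either owns $X$ or has stolen a task inside $X$. No such task is finished by step $6\ell$. Hence $q$ calls $\Run(Z)$ on top of an unfinished call for a subprogram of $X$, and $X$ cannot finish until after $Z$ does.

Let $t^*$ be the step in which $q$ executes the first node of the copy of $G_{j-1}$ in $Z$. Then $t^*>12\ell$. At the beginning of step $t^*$, all deques are empty, the owner of $Y$ waits for $Z$, and the other copy of $G_{j-1}$ has not started. To prove isolation, it remains to show that no node of $X$ is executed in step $t^*$.

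Such a node would be a join. Suppose that the join of a block $B$ in $X$ is executed in a step $t$ with $9\ell+2\leq t\leq t^*$. It became assigned in step $t-1$. So a node executed in that step finished either a branch of $B$ or a task that the owner of $B$ stole while waiting at $B$. Since $Y$ and $Z$ are unfinished, this node lies in $X$. Since $t-1>9\ell$, it is the join of a block $B'$. In both cases, the fork of $B'$ was executed in a later step than the fork of $B$. Repeating the argument from step $t^*$ down to step $9\ell+1$ produces $t^*-9\ell>3\ell$ forks of $X$ executed in distinct steps. This is impossible, because all forks of $X$ precede step $3\ell$.

\medskip
\noindent\textit{The copy after $X$.}
Let $Z$ finish in step $u$. By Lemma \ref{lem:isolated}, the owner of $Y$ executes the last node of $Y$ in step $u+1$. The last node of $X$ is executed in step $u+1$ or later. When the second copy of $G_{j-1}$ is about to execute its first node, both $X$ and $Y$ are therefore finished, and this copy is isolated too. \qed
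\end{proof}

\subsection*{Many Levels}

\begin{theorem}
\label{thm:random}
For $P\geq3$ and $h\geq1$, the binary program $G_h$ satisfies
\[
2^hM+P\leq T_1\leq2^hM+8(2^h-1)P\ell\qquad\text{and}\qquad T_\infty\leq13h\ell+M.
\]
Under the randomized stalling scheduler on $P$ processors, its expected number of steals is at least $(1-\delta)^h(2^h-1)P\ell/12$, and its expected running time is at least $(1-\delta)^h2^hM$.
\end{theorem}

\begin{proof}
Outside its two copies of $G_{j-1}$, the program $G_j$ has $9m\ell+2m+13\ell+2$ nodes. This number lies between $P$ and $8P\ell$, as $P/4\leq m\leq(P-1)/2$, $P\geq3$, and $\ell\geq2$. The span of $G_j$ exceeds that of $G_{j-1}$ by $2+\max\{2d+8\ell,\,12\ell+2\}$, which is at most $13\ell$ because $\ell\geq\max\{d,4\}$.

The program $G_h$ contains $2^i$ copies of $G_{h-i}$. By Lemma \ref{lem:gadget} and induction on $i$, each of them is isolated when it starts with probability at least $(1-\delta)^i$. The steals counted by that lemma are distinct for distinct copies, so the expected number of steals is at least
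\[
\sum_{i=0}^{h-1}2^i(1-\delta)^{i+1}\frac{m\ell}3\geq(1-\delta)^h(2^h-1)\frac{P\ell}{12}.
\]
Each isolated copy of $G_0$ takes $M$ steps, during which no other node is executed. This gives the bound on the running time. \qed
\end{proof}

Three choices of the parameters give the results stated in the introduction.

\begin{corollary}
\label{cor:random}
Let $P\geq3$, $h\geq1$, and $0<\varepsilon<1$. For each of the following statements, there is a binary program with $T_1\geq2^h+P$ that satisfies it under the randomized stalling scheduler on $P$ processors. The implied constants are absolute.
\begin{enumerate}[(a)]
\item The span is $O(h\log P)$, and the expected number of steals is at least $P(3/2)^h$.
\item The span is $O(h\log(Ph))$, and the expected number of steals is at least $T_1/216$.
\item The span is $O((h+P/\varepsilon)\log(Ph/\varepsilon))$, and the expected running time is at least $(1-\varepsilon)T_1$.
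\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\delta=1/4$ and $M=1$, and use $2^h-1\geq2^{h-1}$ and $\ell\geq24$. For (b), take $\delta=1/(2h)$ and $M=1$. Then $(1-\delta)^h\geq1/2$ and $T_1\leq9(2^h-1)P\ell$. For (c), take $\delta=\varepsilon/(2h)$ and $M=\lceil16P\ell/\varepsilon\rceil$. Then $(1-\delta)^h\geq1-\varepsilon/2$ and $T_1\leq(1+\varepsilon/2)2^hM$. \qed
\end{proof}

In (c), for fixed $P$ and $\varepsilon$, the parallelism $T_1/T_\infty$ grows exponentially with $h$. Randomized work stealing with greedy joins therefore runs these programs in expected time $(1+o(1))T_1/P$ \cite{TchiboukdjianGaTr13}. Stalling joins lose nearly the entire factor of $P$, although every processor is allowed to steal from every other.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The bound of Leiserson, Schardl, and Suksompong extends to DAGs when joins are greedy. With stalling joins and at least three processors, we have shown that it must be replaced by an exponential function, which we determined exactly, and that random victims do not restore a polynomial bound. Two questions remain.

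\begin{itemize}
\item For a given tree, the maximum number of steals can be computed by dynamic programming \cite{LeisersonScSu16}. Is there a polynomial-time algorithm for a given fork-join program with stalling joins?
\item For fixed $P$, the exponent in Corollary \ref{cor:random}(a) is optimal up to a constant factor, since a binary program has fewer than $2^{T_\infty}$ nodes. Can the factor $\log P$ be removed from the span, and how much of the effect appears in programs that were not designed to provoke it?
\end{itemize}

\end{document}
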